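# THE NUMBER OF EVALUATIONS NEEDED BY SMOOTH GAP FUNCTIONS FOR STRONGLY MONOTONE MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider mixed variational inequalities in $\mathbb R^n$ with $\mu$-strongly monotone, $L$-Lipschitz mappings, where $L>\mu$. We ask how many evaluations of the mapping are needed to compute one value of a gap function exactly and deterministically. Suppose that the gradient of the gap function is Lipschitz continuous and gives a linear bound on the distance to the solution, both uniformly over this class. The convex Moreau-Yosida gap function of Tang and Huang has these properties. We prove that any such function needs at least $n+1$ evaluations, and that $n+1$ suffice when $L/\mu$ is close enough to one, depending on $n$. If the Lipschitz condition on the gradient is weakened to differentiability everywhere, then $O((L/\mu)^2\log 2n)$ evaluations suffice, and seven suffice when $L/\mu$ is that close to one.

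2020 *Mathematics Subject Classification*: 90C33, 90C60, 49J40.

*Key words and phrases*: Mixed variational inequality, Gap function, Global error bound, Oracle complexity.

## 1. INTRODUCTION

A gap function turns a variational inequality into a minimization problem. One would like it to be smooth, to control the distance to the solution, and to be cheap to evaluate. This paper measures the conflict between these demands.

Let $\mathbb H$ be a real Hilbert space, let $\Phi:\mathbb H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $F:\mathbb H\rightrightarrows\mathbb H$. The mixed variational inequality asks for $x^*\in\operatorname{dom}\Phi$ and $u^*\in F(x^*)$ such that

$$\langle u^*,y-x^*\rangle+\Phi(y)-\Phi(x^*)\ge0,\qquad\forall y\in\mathbb H.\tag{1.1}$$

For single-valued $F$, this is the Stampacchia variational inequality when $\Phi$ is an indicator function, and the equation $F(x^*)=0$ when $\Phi=0$.

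The regularized gap function and the D-gap function [8, 14] use only the value $F(x)$, but they inherit any nonsmoothness of $F$ (see [12, 13]). Yamashita and Fukushima [17] removed this defect by Moreau-Yosida regularization. Fan and Wang [7] extended their method to set-valued mappings, and Tang and Huang [15] extended it to problem (1.1). The convex gap function of [15] is

$$\varphi_{h,\beta,\lambda}(x)=\inf_{z\in\operatorname{dom}\Phi}\Big\{\sup_{y\in\operatorname{dom}\Phi,\ v\in F(y)}\big[\langle v,z-y\rangle+\Phi(z)-\Phi(y)+\beta\|z-y\|^2\big]+\lambda\|x-z\|^2\Big\}.$$

In the setting of [15], suppose that $F$ is $\mu$-strongly monotone, $x^*$ solves (1.1), $0<\beta\le\mu$ and $\lambda>0$. Then $M=\varphi_{h,\beta,\lambda}$ has the following properties, with positive constants that do not depend on $F$.

- **(P1)** $c\|x-x^*\|^2\le M(x)\le C\|x-x^*\|^2$ for all $x$.
- **(P2)** $M$ is differentiable, and $\|\nabla M(x)\|\ge c\|x-x^*\|$ for all $x$.
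- **(P3)** $\nabla M$ is $\Lambda$-Lipschitz.

Here (P1) is Theorem 4.2 of [15]. Property (P2) follows from (P1) and the convexity and differentiability proved in Theorem 3.3 there. Property (P3) holds with $\Lambda=2\lambda$, as for any Moreau envelope of a closed convex function.

The price is that the formula for a single value involves $F$ on all of $\operatorname{dom}\Phi$. We study how far this price can be lowered by any other gap function. Let $\mathbb H=\mathbb R^n$, and let $F$ range over the single-valued, $\mu$-strongly monotone, $L$-Lipschitz mappings, where $\kappa=L/\mu>1$. Constants in (P1)–(P3) are always required to be independent of $F$. Our results are as follows.

(i) A nonnegative function with (P2) and (P3) needs at least $n+1$ evaluations of $F$ per value in the worst case (Theorem 3.2). No convexity is assumed, and $c$ and $\Lambda$ may depend arbitrarily on $n,\mu,L$. The bound holds already for $\Phi=0$ and $F\in C^\infty$, even if each evaluation also returns derivatives of $F$.

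(ii) There is a strongly convex gap function with (P1)–(P3) that uses $(n+1)m$ evaluations (Theorem 4.1). Here $m=O(\kappa^2\log2n)$, and $m=1$ when $\kappa$ is close enough to one, depending on $n$. In that range the bound in (i) is exact.

(iii) There is a gap function with (P1) and (P2) that uses $7m$ evaluations (Theorem 4.2).

Thus, for fixed $\kappa$, differentiability costs $O(\log 2n)$ evaluations, whereas a uniformly Lipschitz gradient costs more than $n$. The lower bound concerns exact, deterministic computation by Borel rules. It applies to every larger class of problems, such as the set-valued class of [15]. The upper bounds, unlike the results of [15], need Lipschitz continuity of $F$.

The closest lower bounds known to us concern black-box smoothing of nonconvex Lipschitz functions. Kornowski and Shamir [11] proved a trade-off between smoothness and the number of queries. Jordan et al. [9] ruled out dimension-free deterministic smoothing that preserves approximate stationarity with polynomial constants, and Kornowski [10] recently raised their bound to an exponential one. The last two results follow from the hardness of the underlying optimization problem. That argument is unavailable here, because our problems can be solved at a dimension-free linear rate. Instead, we show that under (P3) the evaluations which determine $M(x)$ generically determine its gradient and Hessian too. The degree of $\nabla M$ then recovers the determinant of an unknown matrix, which is impossible with too few evaluations.

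Section 2 fixes the model of computation and collects three tools. Section 3 proves the lower bound. Section 4 constructs the two gap functions and establishes their error bounds.

## 2. PRELIMINARIES

**Definition 2.1.** For $0<\mu<L$, let $\mathcal S(\mu,L)$ be the class of mappings $F:\mathbb H\to\mathbb H$ such that, for all $x,y$,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|.$$

**Definition 2.2.** An *$N$-evaluation rule* consists of Borel mappings $y_1,\dots,y_N$ and a Borel function $\Psi$. Given $F$ and $x$, it computes

$$u_i=F\big(y_i(x,u_1,\dots,u_{i-1})\big)\quad(1\le i\le N),\qquad M_F(x)=\Psi(x,u_1,\dots,u_N).$$

The $y_i$ are the *query points*, and $\tau(F,x)=(u_1,\dots,u_N)$ is the *transcript*.

**Remark 2.1.** A rule may be discontinuous, and it may depend on $\Phi,\mu,L$. We assume that its query points are distinct, since a repeated query can be replaced by a new one. If $G$ agrees with $F$ at the query points of $(F,x)$, then $\tau(G,x)=\tau(F,x)$ and $M_G(x)=M_F(x)$.

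Except in Corollary 3.2, we take $\mathbb H=\mathbb R^n$. For a function with Lipschitz gradient, we define each entry of the Hessian as the limit of difference quotients of the gradient with steps $1/k$, and as zero if the limit does not exist. This matrix is bounded, depends in a Borel way on parameters, and equals the symmetric second derivative almost everywhere.

**Lemma 2.1.** (See [6].) *A Borel mapping $\mathbb R^n\to\mathbb R^k$ is approximately continuous almost everywhere. If two functions with Lipschitz gradients agree on a measurable set, then their gradients agree at each density point of the set, and their Hessians agree almost everywhere on it.*

**Lemma 2.2.** *Let $M\ge0$ have a Lipschitz gradient, and suppose that $\|\nabla M(x)\|\ge\varepsilon>0$ whenever $\|x-a\|\ge r$. Let $\rho$ be continuous, with compact support in the open ball $B(0,\varepsilon)$ and with integral one. Then*

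$$\int_{\mathbb R^n}\rho(\nabla M(x))\det\nabla^2M(x)\,dx=1.$$

*Proof.* Outside $B(a,r)$, the negative gradient flow decreases $M$ by at least $\varepsilon^2$ per unit time and $\varepsilon$ per unit length. Since $M\ge0$, every trajectory reaches the closed ball. Hence $M(x)\ge\varepsilon(\|x-a\|-r)$, and $M$ is coercive.

By Krasnosel'skii's theorem (see [2]), the gradient of a coercive $C^1$ function with a bounded set of critical points has Brouwer degree one on all large balls. The assertion is the integral formula for this degree, which extends from smooth to Lipschitz mappings by mollification and bounded convergence. ∎

Let $\Omega=\det(\partial/\partial A_{ij})$ be Cayley's differential operator on $\mathbb R^{n\times n}$. Childs [5] uses it to prove matrix-vector query lower bounds for the determinant; see also [3]. We need the following elementary form of that idea.

**Lemma 2.3.** *Let $\psi\in C_c^\infty(\mathbb R^{n\times n})$. Let $g(A)$ be a bounded function computed by a Borel rule from at most $n-1$ adaptively chosen products $Av$. Then*

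$$\int g\,\Omega\psi\,dA=0,\qquad\text{whereas}\qquad\int\det A\;\Omega\psi\,dA=(-1)^nn!\int\psi\,dA.$$

*Proof.* The second identity follows from $\Omega\det A=n!$ by integration by parts.

Every term of $\Omega$ contains a derivative in an entry of the last column. Also, $\Omega$ changes at most by a sign when $A$ is multiplied on the right by an orthogonal matrix. Therefore $h=\Omega\psi$ satisfies

$$\int_{\mathbb R^n}h(A+wv^T)\,dw=0\quad\text{for every }A\text{ and every unit vector }v.\tag{2.1}$$

We show by induction on $k$ that $\int gh=0$ whenever $h\in C_c(\mathbb R^{n\times k})$ satisfies (2.1) and $g$ uses at most $k-1$ products. If $g$ uses no product, it is constant and (2.1) applies. Otherwise, rotate so that the first query is a multiple of the first basis vector, and fix the first column of $A$. As a function of the other columns, $g$ uses at most $k-2$ products, and $h$ still satisfies (2.1). The induction hypothesis and Fubini's theorem finish the proof. ∎

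## 3. LOWER BOUNDS

In this section $\Phi=0$. For $0<\delta\le1/2$ and $R>0$, let $\mathcal F(\delta,R)$ be the class of $C^\infty$ mappings $F$ such that $F-I$ is $\delta$-Lipschitz and $\|F(0)\|<R$. Each such $F$ has a unique zero $x_F$, and $\|x_F\|<2R$.

### 3.1. The transcript determines two derivatives

Throughout this subsection, we fix a rule such that $M_F$ has a $\Lambda$-Lipschitz gradient for every $F\in\mathcal F(\delta,R)$.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $B(0,1)$, is supported in $B(0,2)$, and satisfies $\|\nabla\chi\|\le2$. For $B=B(p,s)$, put $\chi_B(y)=\chi((y-p)/s)$.

We use a patching operation similar to those in resisting-oracle arguments such as [9]. Let $F\in\mathcal F(\delta/11,R)$ and let $S$ be a finite set. For each $p\in S$, let $G_p$ be smooth, with $G_p-I$ being $(\delta/11)$-Lipschitz and $G_p(p)=F(p)$. Put

$$H_s=F+\sum_{p\in S}\chi_{B(p,s)}(G_p-F).\tag{3.1}$$

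For small $s$ the summands have disjoint supports, and each has derivative of norm at most $10\delta/11$. Also $H_s\to F$ uniformly as $s\to0$. Hence, for small $s$, we have $H_s\in\mathcal F(\delta,R)$ and $H_s=G_p$ on $B(p,s)$. Moreover, for each fixed $y$ we have $H_s(y)=F(y)$ once $s$ is small enough.

Call $(F,x)$ *regular* if the query points of $(F,x')$, as functions of $x'$, are approximately continuous at $x$. For each $F$, almost every $x$ gives a regular pair. Regularity is expressed by a limit of integral averages, so it is a Borel condition in the parametrized families below.

**Lemma 3.1.** *Let $F,G\in\mathcal F(\delta/11,R)$. If $(G,x)$ is regular and $\tau(F,x)=\tau(G,x)$, then $\nabla M_F(x)=\nabla M_G(x)$.*

*Proof.* Apply (3.1) with $S$ the common set of query points and $G_p=G$. By regularity, $M_{H_s}=M_G$ on a set of density one at $x$. So these two functions have the same value and gradient at $x$.

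Now fix any $x'$. For small $s$, the mapping $H_s$ agrees with $F$ at the query points of $(F,x')$, and so $M_{H_s}(x')=M_F(x')$. Since $\nabla M_{H_s}$ is $\Lambda$-Lipschitz,

$$|M_F(x')-M_G(x)-\langle\nabla M_G(x),x'-x\rangle|\le\tfrac\Lambda2\|x'-x\|^2.$$

As $x'$ is arbitrary, the gradients agree. ∎

The step to second derivatives rests on a simple fact: three parabolas that are pairwise tangent at three distinct abscissas coincide. Let $\mathcal A$ be the space of affine mappings $y\mapsto Ay+b$, with the norm $\|A\|+\|b\|$ and Lebesgue measure.

**Lemma 3.2.** *Let $W\subset\mathcal A$ be bounded and open. Let $\phi:W\times\mathbb R^n\to\mathbb R$ be Borel, with each $\phi(\eta,\cdot)$ having a $\Lambda$-Lipschitz gradient. Let $y:\mathbb R^n\to\mathbb R^n$ be Borel with $\|y\|\le K$, and let $\mathcal G\subset W\times\mathbb R^n$ be Borel. Suppose that almost every $(\eta,x)\in\mathcal G$ has the following property:*

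$(*)$ *if $\eta'\in W$ and $\eta'(y(x))=\eta(y(x))$, then $(\eta',x)\in\mathcal G$, and $\phi(\eta',\cdot)$ and $\phi(\eta,\cdot)$ have the same value and gradient at $x$.*

*Then, for each matrix $E$,*

$$\nabla_x^2\phi(\bar\eta,x)=\nabla_x^2\phi(\eta,x),\qquad\text{where }\bar\eta=\eta+E(\,\cdot-y(x)),$$

*for almost every $(\eta,x)\in\mathcal G$ with $\operatorname{dist}(\eta,\partial W)>(1+K)\|E\|$.*

*Proof.* Let $X$ be the set of pairs in $\mathcal G$ that satisfy this distance condition and have $x$ in a fixed ball. Fix a unit vector $e$, and put $Q=\langle\nabla_x^2\phi\,e,e\rangle$, extended by zero for $\eta\notin W$. Below, $o(1)$ denotes a quantity tending to zero in measure on $X$ as $t\downarrow0$.

Choose a Borel function $\sigma=\sigma(x,t)\in\{t,-t\}$ so that $y_1=y(x+\sigma e)$ and $y_2=y(x-\sigma e)$ satisfy $\|y(x)-y_1\|\le\|y(x)-y_2\|$. Let

$$Z=\frac{(y(x)-y_1)(y(x)-y_2)^T}{\|y(x)-y_2\|^2},$$

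with $Z=0$ if the denominator vanishes. Then $\|Z\|\le1$. Define

$$\eta_1=\eta+E(\,\cdot-y_1),\qquad\eta_2=\eta+EZ(\,\cdot-y_2).$$

Both belong to $W$, and

$$\eta_1(y_1)=\eta(y_1),\qquad\eta_2(y_2)=\eta(y_2),\qquad\eta_1(y(x))=\eta_2(y(x)).\tag{3.2}$$

The transformations $(\eta,x)\mapsto(\eta_j,x)$ preserve measure, because they are translations for each fixed $x$.

Translation is continuous in $L^1_{\rm loc}$. Applying this in $x$ gives $y_1-y(x)=o(1)$, and hence $\eta_1-\bar\eta=o(1)$. Applying it in $\eta$, together with dominated convergence in $x$, gives

$$Q(\eta_1,x)=Q(\bar\eta,x)+o(1).\tag{3.3}$$

The same reasoning applies to the indicator function of $\mathcal G$. Thus, outside a subset of $X$ whose measure tends to zero, the pairs $(\eta,x\pm te)$ and $(\eta_1,x)$ lie in $\mathcal G$ and satisfy $(*)$.

Put $p_j(s)=\phi(\eta_j,x+se)-\phi(\eta,x+se)$. Outside the exceptional set, (3.2) and $(*)$ give

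$$p_1(\sigma)=p_1'(\sigma)=0,\qquad p_2(-\sigma)=p_2'(-\sigma)=0,\tag{3.4}$$

$$p_1(0)=p_2(0),\qquad p_1'(0)=p_2'(0).\tag{3.5}$$

By Rademacher's theorem, the quantity

$$\sup_{0<|s|\le t}\Big|\frac{\partial_e\phi(\eta,x+se)-\partial_e\phi(\eta,x)}s-Q(\eta,x)\Big|$$

tends to zero almost everywhere on $W\times\mathbb R^n$. By preservation of measure, it is also $o(1)$ at $(\eta_j,x)$. Writing $d_j=Q(\eta_j,x)-Q(\eta,x)$, we obtain

$$p_j'(s)=p_j'(0)+d_js+t\,o(1)\quad\text{uniformly for }|s|\le t.$$

Together with (3.4), this yields

$$p_1'(0)=-d_1\sigma+t\,o(1),\qquad p_2'(0)=d_2\sigma+t\,o(1),\qquad p_j(0)=\tfrac12d_jt^2+t^2o(1).$$

By (3.5), $d_1+d_2=o(1)$ and $d_1-d_2=o(1)$. Hence $d_1=o(1)$, and (3.3) shows that $Q(\bar\eta,x)=Q(\eta,x)$ almost everywhere on $X$. Finitely many directions $e$ determine a symmetric matrix, so the lemma follows. ∎

Identify $\omega\in\mathcal A$ with its coefficients $(A,b)$, and put

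$$V=\{A:\|A-I\|<\delta/22\},\qquad U=V\times B(0,R/2).$$

**Proposition 3.1.** *For every $r>0$, there are a smooth mapping $f$ with $\sup\|f\|\le r$ and a Borel mapping $J$ such that $F_\omega:=f+\omega\in\mathcal F(\delta/11,R)$ for all $\omega\in U$, and*

$$\big(\nabla M_{F_\omega}(x),\nabla^2M_{F_\omega}(x)\big)=J\big(x,\tau(F_\omega,x)\big)\quad\text{for almost every }(\omega,x)\in U\times\mathbb R^n.$$

*Proof.* We choose $f$ at random. Enumerate the open balls $B$ with rational centers and radii. For the $j$-th ball, $j\ge1$, let $W_B\subset\mathcal A$ be an open ball about zero, so small that for $\xi_B\in W_B$ all derivatives of $\chi_B\xi_B$ of orders $0,\dots,j$ are bounded by $2^{-j}\min\{r,\delta/22,R/2\}$. Choose the $\xi_B$ independently and uniformly in $W_B$, and set

$$f=\sum_B\chi_B\xi_B.$$

Every such $f$ has all the required properties, except possibly the existence of $J$.

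Fix balls $B_1,\dots,B_N$ from the list whose doubles are disjoint. Freeze the coefficients of all other balls, and call their contribution $f_0$. Put $\eta_i=\omega+\xi_{B_i}$. The remaining parameters $(\omega,\eta_1,\dots,\eta_N)$ range over a bounded open convex set $\Pi$. Let $\mathcal G\subset\Pi\times\mathbb R^n$ be the event that the $i$-th query point lies in $B_i$ for every $i$.

Consider the auxiliary run of the rule in which the $i$-th query $y_i$ is answered by

$$u_i=f_0(y_i)+\eta_i(y_i).$$

By induction on $i$, the event $\mathcal G$ occurs exactly when all auxiliary queries lie in their respective balls, and then the auxiliary run is the true run.

Let $E_i$ be the linear part of $\eta_i$. Since $y_i$ depends only on $x,u_1,\dots,u_{i-1}$, the change of variables $(\eta_i)_i\mapsto(u_i,E_i)_i$ is a triangular Borel bijection that preserves Lebesgue measure. Its inverse is

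$$\eta_i=u_i-f_0(y_i)+E_i(\,\cdot-y_i).$$

In the coordinates $(x,u,E_1,\dots,E_N,\omega)$, each section $\mathcal G_{x,u}$ is therefore a bounded open convex set. Almost every nonempty section contains a regular pair, so the gradient is constant on it by Lemma 3.1. For the Hessian we consider two kinds of translation.

*Translation in $\omega$.* With all $\eta_i$ fixed, this leaves the auxiliary run unchanged. The two resulting functions $M$ agree on the set of $x$ for which $\mathcal G$ occurs. By Lemma 2.1, their Hessians agree almost everywhere on that set.

*Translation in $E_i$.* Fix $\omega$ and all $\eta_j$ with $j\ne i$. The auxiliary point $y_i$ does not depend on $\eta_i$. Let $y(x)$ be this point if it lies in $B_i$, and the center of $B_i$ otherwise. Changing $\eta_i$ without changing $\eta_i(y_i)$ leaves the auxiliary run unchanged. By Lemma 3.1, property $(*)$ holds at the regular pairs of $\mathcal G$, with $W=\omega+W_{B_i}$. So Lemma 3.2 applies.

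Apply these two observations to all rational translations. For almost every $(x,u)$, the Hessian is then invariant, almost everywhere on each compact subset of $\mathcal G_{x,u}$, under all sufficiently small rational translations in each coordinate. Its distributional derivatives on this convex set vanish, so it is almost everywhere constant there.

Thus, almost everywhere on $\mathcal G$, the gradient and Hessian equal their averages over $\mathcal G_{x,u}$. These averages are Borel functions of $x$, $u$ and the frozen coefficients. By Fubini's theorem, for almost every $f$ this equality holds for almost every $(\omega,x)$ in the event, simultaneously for the countably many tuples $(B_1,\dots,B_N)$. Fix such an $f$.

The query points determined by $(x,u)$ are distinct, so they lie in the balls of some tuple. Define $J(x,u)$ by the averages for the first such tuple, and as zero if the section is empty. ∎

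### 3.2. At least $n+1$ evaluations are needed

**Theorem 3.1.** *Let $r,\varepsilon,\Lambda>0$, and consider an $N$-evaluation rule with $N\le n$. Suppose that, for every $F\in\mathcal F(\delta,R)$, the function $M_F$ is nonnegative, has a $\Lambda$-Lipschitz gradient, and satisfies*

$$\|\nabla M_F(x)\|\ge\varepsilon\quad\text{whenever }\|x-x_F\|\ge r.\tag{3.6}$$

*Then $R\le Cr(\Lambda r/\varepsilon)^n$, where $C$ depends only on $n$ and $\delta$.*

*Proof.* In this proof $C$ denotes constants depending only on $n$ and $\delta$, and $K=(\Lambda r/\varepsilon)^n$. Take $f$ and $J$ from Proposition 3.1. Take $\rho$ as in Lemma 2.2, with $0\le\rho\le C\varepsilon^{-n}$. Define

$$k(\omega,x)=\rho(\nabla M_{F_\omega}(x))\det\nabla^2M_{F_\omega}(x)\quad(\omega\in U),\tag{3.7}$$

and put $k=0$ for $\omega\in(V\times\mathbb R^n)\setminus U$. For $\omega\in U$, Lemma 2.2 and (3.6) give

$$\int k\,dx=1,\qquad\int|k|\,dx\le CK.\tag{3.8}$$

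In particular $CK\ge1$, so we may assume that $r\le R/24$.

For $\omega=(A,b)$, put $a=-A^{-1}b$. Since $\sup\|f\|\le r$, we have $\|x_{F_\omega}-a\|\le2r$. Let $D=B(0,R/8)$. For $\omega\in U$, it follows that

$$\|\nabla M_{F_\omega}(x)\|<\varepsilon\ \Longrightarrow\ \|x-a\|<3r,\ \text{ and also }\|b\|<R/3\text{ if }x\in D.\tag{3.9}$$

*Step 1. On $(V\times\mathbb R^n)\times D$, the function $k$ agrees almost everywhere with a bounded Borel function of $x$ and the transcript.*

The set $\Gamma(x,u)=\{\omega\in V\times\mathbb R^n:\tau(F_\omega,x)=u\}$ is convex. If $\Gamma(x,u)\subset U$, define $\tilde k(x,u)$ by inserting $J(x,u)$ into (3.7) and truncating at $\pm\sup|k|$. Otherwise put $\tilde k(x,u)=0$. The inclusion is a semialgebraic condition on the points $y_i$ and the vectors $u_i-f(y_i)$, so $\tilde k$ is Borel.

The only case to check is that $\omega\in U$, $(F_\omega,x)$ is regular, and $\Gamma=\Gamma(x,\tau(F_\omega,x))\not\subset U$. By convexity, $\Gamma$ then contains some $\omega'=(A',b')\in U$ with $\|b'\|>R/3$. Lemma 3.1 and (3.9) give

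$$\|\nabla M_{F_\omega}(x)\|=\|\nabla M_{F_{\omega'}}(x)\|\ge\varepsilon.$$

So $k(\omega,x)=0$, as required.

*Step 2. An average that is annihilated by $\Omega$.* Put

$$w(A)=\int_D\int_{\mathbb R^n}k((A,b),x)\,db\,dx,\qquad A\in V.$$

Fix $\psi\in C_c^\infty(V)$ with integral one. For each $x$, replace the variable $b$ by the first answer $u_1=f(y_1)+Ay_1+b$. The other answers are

$$u_i=u_1+f(y_i)-f(y_1)+A(y_i-y_1),\qquad2\le i\le N.$$

For fixed $(x,u_1)$, the function $\tilde k$ is thus computed from at most $n-1$ products with $A$. Since $k$ is bounded and vanishes for $\|b\|\ge R/2$, Fubini's theorem applies. Lemma 2.3 gives

$$\int w\,\Omega\psi\,dA=0.\tag{3.10}$$

*Step 3. The same average is nearly a determinant.* The substitution $b=-Aa$ gives

$$w(A)=\det A\int_{\mathbb R^n}\Big(\int_Dk((A,-Aa),x)\,dx\Big)da.$$

By (3.8) and (3.9), the inner integral equals one if $\|a\|\le R/8-3r$ and zero if $\|a\|\ge R/8+3r$. In between, its absolute value is at most $CK$. Hence

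$$\big|w(A)-\operatorname{vol}(D)\det A\big|\le CKrR^{n-1}.$$

Integrate against $\Omega\psi$, and use (3.10) and the second identity of Lemma 2.3. We obtain $n!\operatorname{vol}(D)\le CKrR^{n-1}$, that is, $R\le CKr$. ∎

**Theorem 3.2.** *Let $0<\mu<L$ and $\Phi=0$. An $N$-evaluation rule on $\mathbb R^n$ has $N\ge n+1$ in each of the following cases.*

(i) *For all $C^\infty$ mappings $F\in\mathcal S(\mu,L)$ whose zero lies in a given open ball, $M_F$ is nonnegative and satisfies* (P2) *and* (P3) *with constants independent of $F$.*

(ii) *For all $C^\infty$ mappings $F\in\mathcal S(\mu,L)$, $M_F$ is nonnegative and satisfies* (P3) *and* (3.6)*, for some $\Lambda,r,\varepsilon>0$ independent of $F$.*

*Proof.* Put $\delta=\min\{1/2,(L-\mu)/(L+\mu)\}$. If $F\in\mathcal F(\delta,R)$, then $\frac{L+\mu}2F\in\mathcal S(\mu,L)$. So, if $N\le n$, we may rescale the answers and apply Theorem 3.1.

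In case (i), translate the given ball to $B(0,2R)$. Condition (3.6) holds with $\varepsilon=cr$ for every $r>0$. Thus $R\le Cr(\Lambda/c)^n$, which fails for small $r$. In case (ii), the conclusion of Theorem 3.1 fails for large $R$. ∎

**Remark 3.1.** By (ii), if a rule with at most $n$ evaluations produces nonnegative functions with uniformly Lipschitz gradients, then over the class these functions have arbitrarily small gradients arbitrarily far from the solution. Uniformity of $\Lambda$ is essential. For affine $F$, and more generally under bounds on the second derivatives of $F$, the one-evaluation function $\sqrt{1+\|F(x)\|^2}$ satisfies (P3) and (3.6). The theorem measures the cost of the feature stressed in [15, 17], namely smoothness that is not inherited from $F$.

**Corollary 3.1.** *Theorems 3.1 and 3.2 remain valid if each evaluation also returns the derivatives of $F$ up to any fixed order.*

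*Proof.* Consider such a rule under the hypotheses of Theorem 3.1. Answer each query $p$ with the value and derivatives of $G_p=F(p)+(\,\cdot-p)$ at $p$. This defines an ordinary $N$-evaluation rule $M'$.

Let $F\in\mathcal F(\delta/11,R)$, and let $(x_j)$ be dense in $\mathbb R^n$. By (3.1), there are $F_l\in\mathcal F(\delta,R)$ converging uniformly to $F$ such that $M_{F_l}(x_j)=M'_F(x_j)$ for $j\le l$. The gradients are all $\Lambda$-Lipschitz, so the functions $M_{F_l}$ and their gradients converge locally uniformly. The limit is the unique continuous function that agrees with $M'_F$ on $(x_j)$. Any point can be added to the sequence, so the limit is $M'_F$.

Since $x_{F_l}\to x_F$, the rule $M'$ satisfies the hypotheses of Theorem 3.1 with $\delta/11$ and $2r$ in place of $\delta$ and $r$. Theorem 3.2 follows as before. ∎

**Corollary 3.2.** *Let $\mathbb H$ be separable and infinite-dimensional, and let $\Phi=0$. For no finite $N$ does an $N$-evaluation rule produce convex functions satisfying* (P1) *and* (P3) *uniformly over $\mathcal S(\mu,L)$.*

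*Proof.* Write $\mathbb H=\mathbb R^N\oplus\mathbb H'$ and apply the rule to $F=F_0\oplus\mu I$. An evaluation of $F$ costs one evaluation of $F_0$. The restriction of $M_F$ to $\mathbb R^N$ is convex and satisfies (P1) and (P3), and hence (P2). This contradicts Theorem 3.2 with $n=N$. ∎

## 4. GAP FUNCTIONS WITH FEW EVALUATIONS AND THEIR ERROR BOUNDS

Now let $\Phi$ be any proper, convex and lower semicontinuous function on $\mathbb R^n$, and let $F\in\mathcal S(\mu,L)$. Put $\alpha=\mu/L^2$ and $P_\alpha^\Phi=(I+\alpha\partial\Phi)^{-1}$. Since $P_\alpha^\Phi$ is nonexpansive, $T_0=P_\alpha^\Phi\circ(I-\alpha F)$ is a contraction with factor $\sqrt{1-\kappa^{-2}}$. Its fixed point is the solution $x^*$ of (1.1).

Let $q=(2n)^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. Let $m$ be the least positive integer with

$$(1-\kappa^{-2})^{m/2}\le q.\tag{4.1}$$

Then $m=O(\kappa^2\log2n)$, and $m=1$ if $1-\kappa^{-2}\le q^2$. The mapping $T=T_0^m$ is a $q$-contraction. One evaluation of $T$ costs $m$ evaluations of $F$ and $m$ proximal steps. Below, $C_n$ denotes quantities bounded by a fixed power of $2n$ that does not depend on $C_0$.

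Both constructions use $n+1$ diagonally shifted grids, a familiar device in computational geometry (see [4]). Put $\gamma=1/(144n)$ and

$$W_{k,j}=2^k\Big(\mathbb Z+\frac14+\frac j{12n}\Big),\qquad k\in\mathbb Z,\quad0\le j\le n.$$

The components of $(\mathbb R\setminus W_{k,j})^n$ are the *cubes of type $(k,j)$*. The *depth* of $x$ for this type is $\min_i\operatorname{dist}(x_i,W_{k,j})$.

We have $W_{k,j}\subset2^k(\mathbb Z+[\frac14,\frac13])$ and $W_{k+1,j}\subset2^k(\mathbb Z+[\frac12,\frac23])$. So the $2(n+1)$ sets $W_{l,j}$ with $l\in\{k,k+1\}$ are at mutual distance at least $12\gamma2^k$. Consequently, for every real $t$,

$$\operatorname{dist}(t,W_{l,j})<3\gamma2^l\ \text{ for at most one type }(l,j)\text{ with }l\in\{k,k+1\}.\tag{4.2}$$

In particular, for each $k$, every point of $\mathbb R^n$ has depth at least $3\gamma2^k$ for some type $(k,j)$.

### 4.1. A gap function with Lipschitz gradient

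**Lemma 4.1.** *There are points $z_k$, $k\in\mathbb Z$, depending only on $T$, such that $\|z_k-x^*\|\le\sqrt n\,2^{k-1}$. Given any $p$ with $\|p-x^*\|<\gamma2^{k-1}$, both $z_k$ and $z_{k+1}$ can be found with a total of at most $n$ evaluations of $T$.*

*Proof.* Call a cube $Q$ of type $(k,j)$ with center $g$ *accepted* if $T(g)$ lies in $Q$ at depth at least $\gamma2^k$. If $Q$ contains either $T(g)$ or $x^*$, then

$$\|T(g)-x^*\|\le\frac q{1-q}\sqrt n\,2^{k-1}\le\gamma2^{k-1}.$$

So an accepted cube contains $x^*$ at depth at least $\gamma2^{k-1}$, and a cube containing $x^*$ at depth at least $2\gamma2^k$ is accepted. Hence each type has at most one accepted cube, and for each $k$ some type has one. Let $z_k$ be the center of the accepted cube with the least $j$.

For $l\in\{k,k+1\}$, an accepted cube of type $(l,j)$ must contain $p$. If $p$ has depth at least $3\gamma2^l$ for this type, its cube is known to be accepted. By (4.2), applied to the coordinates of $p$, at most $n$ types remain. Each is decided by at most one evaluation. ∎

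**Theorem 4.1.** *Let $m$ be as in* (4.1). *There is a rule with $(n+1)m$ evaluations such that, for every $F\in\mathcal S(\mu,L)$, the function $M=M_F$ is $1$-strongly convex, has a $3$-Lipschitz gradient, and satisfies*

$$\tfrac12\|x-x^*\|^2\le M(x)\le\tfrac32\|x-x^*\|^2,\qquad\|\nabla M(x)\|\ge\|x-x^*\|.$$

*Proof.* Let $\nu\ge5$ be a large absolute constant, and put $\rho_k=\nu\sqrt n\,2^k$. Then $\|z_k-x^*\|\le\rho_k/(2\nu)$. Let $\theta$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[1.2,\infty)$. Put $\theta_k(x)=\theta(\|x-z_k\|/\rho_k)$. Define $M(x^*)=0$ and

$$M(x)=\sum_{k\in\mathbb Z}\big(\theta_k(x)-\theta_{k-1}(x)\big)\|x-z_k\|^2,\qquad x\ne x^*.$$

Write $d=\|x-x^*\|$. We have $\theta_k=1$ for $d\le0.9\rho_k$, and $\theta_k=0$ for $d\ge1.3\rho_k$. Therefore

$$M(x)=\theta_k(x)\|x-z_k\|^2+(1-\theta_k(x))\|x-z_{k+1}\|^2\quad\text{if }0.65\rho_k<d<1.8\rho_k.\tag{4.3}$$

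These shells cover $\mathbb R^n\setminus\{x^*\}$.

For $l=k,k+1$, the function $\|x-z_l\|^2-\|x-x^*\|^2$ is affine. On the shell, its value is $O(\rho_k^2/\nu)$ and its gradient is $O(\rho_k/\nu)$. The derivative of $\theta_k$ of order $i\le2$ has operator norm $O(\rho_k^{-i})$. All implied constants are absolute. Hence the derivative of $M-d^2$ of order $i\le2$ is $O(d^{2-i}/\nu)$.

For large $\nu$, it follows that $M\in C^1$, $\nabla M(x^*)=0$, and $I\preceq\nabla^2M\preceq3I$ away from $x^*$. This gives all the stated inequalities.

To evaluate $M(x)$, first compute $p=T(x)$. If $p=x$, return zero. Otherwise choose $k$ with $0.75\rho_k\le\|x-p\|<1.5\rho_k$. We have $\|p-x^*\|\le qd$. So, for large $C_0$, the point $x$ lies in the shell (4.3), and $\|p-x^*\|<\gamma2^{k-1}$. Lemma 4.1 now supplies $z_k$ and $z_{k+1}$ with at most $n$ further evaluations of $T$. ∎

**Remark 4.1.** Let $\Phi=0$ and $0<1-\kappa^{-2}\le q^2$. By Theorems 3.2 and 4.1, the least number of evaluations compatible with (P1)–(P3) is exactly $n+1$. This holds whether or not convexity is required.

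### 4.2. A differentiable gap function

Whitney [16] found a function that is not constant on a connected set of critical points. We need a version that stays near the identity and has polynomial bounds. Related flattenings of Lipschitz functions on purely unrectifiable sets appear in [1].

**Lemma 4.2.** *There are a closed set $\Sigma\subset\mathbb R^n$ and a $C_n$-Lipschitz mapping $Y:\mathbb R^n\to\mathbb R^n$ such that*

(i) *every component of $\mathbb R^n\setminus\Sigma$ has diameter at most $2n^2$;*

(ii) $\|Y(x)-x\|\le C_n$ *for all $x$;*

(iii) *$Y$ has derivative zero at every point of $\Sigma$.*

*Proof.* Put

$$g_i(x)=x_i+\sum_{j=1}^n\operatorname{dist}(x_j,\mathbb Z)^2,\qquad v(x)=\min_i\operatorname{dist}(g_i(x),\mathbb Z).$$

These functions are $2n$-Lipschitz. Let $D=2n^2$ and $\eta=(13n^2)^{-2}$. Call a path *long* if its endpoints are at least $D$ apart. Along a long path some $g_i$ changes by at least one, so the path meets $\{v=0\}$.

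On the other hand, every unit segment contains a point where $v\ge\eta$. Indeed, it has a subsegment of length $1/(2n)$ on which no coordinate crosses a half-integer. There each $g_i$ is a monic quadratic in arc length with oscillation at most one. It comes within $\eta$ of at most two integers, each on a set of length at most $3\sqrt\eta$. The total excluded length is at most $6n\sqrt\eta<1/(2n)$.

Let $K=\lceil(16nD/\eta)^2\rceil$ and $\beta=K/(K+1)$. Define

$$w(x)=\sum_{k\ge0}\beta^k\big(v(K^kx)-\eta/4\big)_+,\qquad\Sigma=\{w=0\}.$$

The function $w$ is continuous, $0\le w\le K+1$, and $w(x)\ge\beta w(Kx)$.

Starting from a zero of $v$, a long path has a subpath whose endpoints are $D/K$ apart and on which $v\le\eta/4$. After dilation by $K$, this subpath is long again. Iteration gives nested subpaths with a common point, which lies in $\Sigma$. So every long path meets $\Sigma$, and (i) follows.

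Next we claim that every long rectifiable path $\Gamma$ satisfies

$$\int_\Gamma w\ge c_0:=\frac{\eta^2}{32n},\tag{4.4}$$

where the integral is with respect to arc length. For $s>0$, let $a(s)$ be the infimum of $\int_\Gamma(w+s)$ over these paths. On a given $\Gamma$, let $p_0$ be the initial point, and let $p_{j+1}$ be the first later point at distance $D/K$ from $p_j$. This produces at least $K$ complete pieces.

If there are at least $K+1$ pieces, dilate each by $K$. We obtain

$$\int_\Gamma(w+s)\ge(K+1)\frac\beta K\,a(s/\beta)=a(s/\beta).$$

If there are exactly $K$ pieces, then $\|p_K-p_0\|\ge D-D/K\ge1$, while $\|p_j-p_0\|+\|p_j-p_K\|\le D$ for all $j$. So each $p_j$ is within $D/\sqrt K$ of the line through $p_0$ and $p_K$. The path from $p_0$ to $p_K$ stays within $2D/\sqrt K\le\eta/(8n)$ of that line. It therefore passes within this distance of every point of $[p_0,p_K]$, and so it reaches a point where $v\ge3\eta/4$. Hence $v\ge\eta/2$ on a portion of length at least $\eta/(8n)$, which gives $\int_\Gamma w\ge c_0$.

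Thus $a(s)\ge\min\{c_0,a(s/\beta)\}$. Since $a(s)\ge sD$, iteration gives $a(s)\ge c_0$ for all $s>0$. Letting $s\to0$ for a fixed path proves (4.4).

Let $d_w(x',x)$ be the infimum of $\int_\Gamma w$ over rectifiable paths from $x'$ to $x$. Cutting a path into long pieces gives $d_w(x',x)\ge c_0(\|x-x'\|/D-1)$. Define

$$Y_i(x)=\inf_{x'}\Big\{x_i'+\frac D{c_0}\,d_w(x',x)\Big\}.$$

Then $x_i-D\le Y_i(x)\le x_i$, and

$$|Y_i(x)-Y_i(x')|\le\frac D{c_0}\,\|x-x'\|\max_{[x,x']}w.$$

The Lipschitz bound, (ii) and (iii) follow. ∎

**Lemma 4.3.** *Let $O\subset\mathbb R^n$ be bounded and open, and let $\ell>0$. To each locally $\ell$-Lipschitz function $f:O\to\mathbb R$ one can assign $Sf\in C^\infty(O)$ with*

$$\|\nabla Sf\|\le C_n\ell,\qquad|Sf-f|\le C_n\ell\min\{1,\operatorname{dist}(\cdot,\partial O)^2\},$$

*so that each value of $Sf$ is computed from two values of $f$.*

*Proof.* After multiplying $f$ by a constant, we may assume $\ell=\gamma/\sqrt n$. A locally finite sum of small bump functions gives a smooth $\sigma>0$ on $O$ with

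$$\|\nabla\sigma\|\le1,\qquad2\sqrt n\,\sigma\le\min\{1,\operatorname{dist}(\cdot,\partial O)^2\}.$$

Choose a smooth $\zeta\ge0$ supported in $(1/2,2)$ with $\sum_k\zeta(2^{-k}t)=1$ for $t>0$.

For each cube $Q$ of type $(k,j)$, take a smooth cutoff supported in $Q$ that equals one at depth at least $3\gamma2^k$ and has gradient at most $1/(\gamma2^k)$. For fixed $k$, these cutoffs have sum at least one, and at most $n+1$ of them are nonzero at any point. Normalizing gives a partition of unity $(\psi_Q)$ with $\sum_Q\|\nabla\psi_Q\|\le C_n2^{-k}$.

Put $\lambda_Q=\zeta(2^{-k}\sigma)\psi_Q$. Taken over all types, these functions form a locally finite partition of unity on $O$, and $\sum_Q\|\nabla\lambda_Q\|\le C_n/\sigma$. If $\lambda_Q(x)\ne0$, then $2^k<2\sigma(x)$, and so $Q\subset O$.

For such a cube, with center $g_Q$, let $r_Q$ be the largest element of $W_{k,j}$ not exceeding $f(g_Q)$. Define

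$$Sf=\sum_Qr_Q\lambda_Q.$$

If $\lambda_Q(x)\ne0$, then $|f(g_Q)-f(x)|\le\gamma2^{k-1}$ and $|r_Q-f(x)|\le4\sigma(x)$. Since $\nabla Sf(x)=\sum_Q(r_Q-f(x))\nabla\lambda_Q(x)$, both estimates follow.

The cubes that contribute at $x$ have distinct types and belong to at most two consecutive scales. The value $f(x)$ determines $r_Q$ unless $\operatorname{dist}(f(x),W_{k,j})<3\gamma2^k$. By (4.2), this happens for at most one cube, and one more evaluation determines its $r_Q$. ∎

**Theorem 4.2.** *Let $m$ be as in* (4.1). *There is a rule with $7m$ evaluations such that, for every $F\in\mathcal S(\mu,L)$, the function $M=M_F$ is Fréchet differentiable at every point and satisfies*

$$c\|x-x^*\|^2\le M(x)\le C\|x-x^*\|^2,\qquad c\|x-x^*\|\le\|\nabla M(x)\|\le C\|x-x^*\|,$$

*with absolute constants $c,C>0$.*

*Proof.* We first work at one scale. Put $\Theta(v)=\sqrt{1+\|v\|^2}$, so that both $\Theta$ and $\nabla\Theta$ are $1$-Lipschitz. With $\Sigma$ and $Y$ from Lemma 4.2, let

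$$G(x)=\Theta\big(x-T(Y(x))\big).$$

In each component $O$ of $\mathbb R^n\setminus\Sigma$, fix a point $g_O$, and put $G_O(x)=\Theta(x-T(g_O))$.

On $O$ we have $\|T(Y(x))-T(g_O)\|\le C_nq$, and $T\circ Y$ is $C_nq$-Lipschitz. By the chain rule, the gradient of the Lipschitz function $G-G_O$ has norm at most $C_nq$ almost everywhere on $O$. So Lemma 4.3 applies with $\ell=C_nq$. Define

$$\widetilde G=G\ \text{ on }\Sigma,\qquad\widetilde G=G_O+S(G-G_O)\ \text{ on each }O.$$

One value of $\widetilde G$ needs at most three evaluations of $T$: one at $g_O$, and two for values of $G$.

The function $\widetilde G$ is smooth outside $\Sigma$. At $x\in\Sigma$, the mapping $T\circ Y$ has derivative zero, and $|\widetilde G-G|\le C_nq\operatorname{dist}(\cdot,\Sigma)^2$. So $\widetilde G$ is differentiable there too, with gradient $\nabla\Theta(x-T(Y(x)))$. Writing $r(x)=x-T(x)$, we have everywhere

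$$|\widetilde G(x)-\Theta(r(x))|+\|\nabla\widetilde G(x)-\nabla\Theta(r(x))\|\le C_nq.$$

Now apply this construction to the $q$-contraction $y\mapsto2^{-k}T(2^ky)$, and let $G_k(x)$ be the resulting value at $2^{-k}x$. Then

$$|G_k(x)-\Theta(2^{-k}r(x))|+\|2^k\nabla G_k(x)-\nabla\Theta(2^{-k}r(x))\|\le C_nq\le0.01,\tag{4.5}$$

provided that $C_0$ is large. Choose a smooth $\zeta$ that equals zero on $(-\infty,\sqrt2\,]$, equals one on $[\sqrt{10},\infty)$, and has positive derivative in between. Set

$$M(x)=\sum_{k\in\mathbb Z}4^k\zeta(G_k(x)).$$

Let $s_k=2^{-k}\|r(x)\|$. By (4.5), the $k$-th term vanishes near $x$ if $s_k\le0.9$, and it equals $4^k$ near $x$ if $s_k\ge3.1$. Hence $M(x)$ lies between two absolute positive multiples of $\|r(x)\|^2$. Since

$$(1-q)\|x-x^*\|\le\|r(x)\|\le(1+q)\|x-x^*\|,$$

the bounds on $M$ follow. They also show that $M$ is differentiable at $x^*$, with gradient zero.

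Let $x\ne x^*$. At most two indices satisfy $0.9<s_k<3.1$, and the sum of the other terms is constant near $x$. So $M$ is differentiable at $x$. For these indices, (4.5) gives

$$\Big\langle2^k\nabla G_k(x),\frac{r(x)}{\|r(x)\|}\Big\rangle\ge\frac12,\qquad\|2^k\nabla G_k(x)\|\le2.$$

One of them has $1.25\le s_k<2.5$. For that index $G_k(x)\in[1.5,2.8]$, and on this interval $\zeta'$ has a positive minimum. The bounds on $\nabla M$ follow.

Finally, one evaluation of $T$ at $x$ identifies the exceptional indices and the sum of all the other terms. Each of the at most two exceptional terms costs three more evaluations, for a total of seven. ∎

**Remark 4.2.** For mappings in $\mathcal S(\mu,L)$ on $\mathbb R^n$, Theorem 4.2 retains finiteness, differentiability, the two-sided error bounds and the absence of spurious stationary points established in [15], at the cost of $O(\kappa^2\log2n)$ evaluations. We do not claim that its gap function is convex or that its gradient is continuous. If $\Phi=0$ and $7m\le n$, Theorem 3.2 shows that no gap function of this cost can have both (P2) and (P3). Two questions remain open here: the least cost of (P1) and (P2) with a merely continuous gradient, and the exact cost of (P1)–(P3) when $\kappa$ is large.
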